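\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Wr}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Generic Recovery of Phase Response from Short Fragments of One Signal under Weak, Smooth, Unknown Forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An oscillator recorded in steady state leaves its limit cycle only because unmeasured forces push it. We show that its response can generically be separated from these forces without knowing their spectrum. We work in the weak-noise limit, with stationary forcing that is smooth, bounded, weakly mixing and free of redundant channels. Take any smooth, exponentially stable oscillator, with a generic coupling to the forcing and a generic scalar sensor. We compare models of bounded size whose noiseless signal distinguishes the points of the cycle. Among these, fragments of any positive duration determine: (i) the least possible number of states; (ii) for that number of states, the Floquet multipliers and, up to coordinates, the Temporal 1-Form along the cycle; (iii) for the least number of forcing channels, the phase response curves, up to an orthogonal mixing of the channels. For one channel this ambiguity is a sign. We also give an estimator which is consistent over compact families of models.
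\end{abstract}

\maketitle

\section{Fluctuations as a probe of phase}

The lasting effect of a small push on an oscillator is a shift of its ``asymptotic phase'' \cite{guck}. The ``phase response curve'' (PRC) gives this shift as a function of the timing of the push. It is usually measured by applying a known stimulus, or at least by recording the input \cite{cr,cmr}. For a running animal or an intact neural circuit, neither may be possible.

Wilshin, Kvalheim, Scott and Revzen \cite{wksr} proposed obtaining the PRC from observation alone, using fragments much shorter than a cycle. They fit the differential $d\phi$ of phase, called the ``Temporal 1-Form'', by least squares. Their convergence theorem keeps the distribution of the states fixed while the noise in the velocities tends to zero. A steady-state recording does not behave this way, because a single unknown force both disturbs the velocities and spreads the states.

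We ask whether such recordings determine the PRC at all. The difficulty is that a slow return to the cycle could be due to a weakly stable oscillator or to a persistent force. We prove that, for weak smooth forcing, the two explanations can generically be told apart. This remains true when only one variable is measured, several hidden forces act, and the fragments are arbitrarily short. Exact statements, proofs and a discussion of earlier work are in the supplemental information (SI).

\section{Oscillators in steady state}\label{sec:steady}

We consider
\begin{equation}\label{eq:model}
\dot x=f(x)+\eps G(x)\eta(t),\qquad z=h(x)+\eps\nu(t).
\end{equation}
The state $x$ has $n$ components, and $f$ has an exponentially stable limit cycle $\gamma$. The forcing $\eta$ has $m$ ``channels''. Only the scalar $z$ is recorded. The sensor noise $\nu$ may vanish, and may be correlated with $\eta$. The maps $f,G,h$ and the law of $(\eta,\nu)$ are all unknown. The PRC is the row vector
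\[
Z(t)=d\phi(\gamma(t))\,G(\gamma(t)).
\]

An example shows what can go wrong. In angle and amplitude coordinates let
\begin{equation}\label{eq:example}
\dot\theta=1+\beta y+\eps\eta_1,\qquad \dot y=-y+\eps\eta_2,
\end{equation}
with $\beta\ne0$ and independent centered channels of unit variance. Here $d\phi=d\theta+\beta\,dy$. In steady state $\E\dot y=\E[y\dot y]=\E[\eta_1\dot y]=0$. The least squares cost of the form $d\theta+b\,dy$ is therefore
\[
\E(\dot\theta+b\dot y-1)^2=\E(\dot\theta-1)^2+b^2\,\E\dot y^2 .
\]
Its minimizer is $b=0$, however small $\eps$ is.

No other method could do better here. The process $y/\eps$ does not depend on $\eps$. The same recordings thus come from the oscillator with $\beta=0$ and forcing $(\eta_1+\beta y/\eps,\eta_2)$. Our main result is that examples like this are exceptional.

\section{Separating an oscillator from its forcing}

The response of an oscillator varies around its cycle, while the statistics of an external force do not. Suppose that we could observe $b(t)\eta(t)$, with $b>0$. Its covariance is
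\[
b(t)b(s)C(t-s).
\]
Taking the logarithm and applying $\partial_t+\partial_s$ removes the unknown $C$, and leaves $b$ determined up to scale. Only times $s$ close to $t$ are needed.

With hidden states and several channels there is no such simple formula. A rival explanation of the same data instead gives an identity
\begin{equation}\label{eq:three}
u(t)\,\mathsf C(t-s)\,\zeta(s)=0,
\end{equation}
where $\mathsf C$ collects the two unknown noise covariances and their derivatives. We show that the solutions $u$ have a basis whose entries satisfy polynomial differential equations. The order and degree of these equations have a bound \emph{independent of $\mathsf C$ and $\zeta$} (Lemma~\ref{lem:descent}).

It follows that the filters which can be traded between the forcing and the oscillator are of a very restricted kind. The response functions of a generic oscillator satisfy no such equations, so no part of its dynamics can be traded away (Theorem~\ref{th:ident}).

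\section{Algorithm}\label{sec:algo}

The input is the noise scale $\eps$ and $N$ independent steady-state fragments $z_1,\dots,z_N$ of duration $\ell$. Their starting phases are unknown. We regard them as points of $L^2[0,\ell]$, where they form a cloud of thickness $O(\eps)$ around a closed curve.

\subsection{Local covariances of fragments}

Put $\delta=\eps^{2/3}$. For each $i$, let $C_i$ be the covariance operator of the $z_j$ with weights proportional to
\[
w_{ij}=\max\{0,\,1-\|z_j-z_i\|/\delta\}.
\]
A leading eigenvector of $C_i$ estimates the direction of the curve. Let $\widehat\Pi_i$ project onto its orthogonal complement, and set
\begin{equation}\label{eq:sighat}
\widehat\Sigma_i=\eps^{-2}\widehat\Pi_iC_i\widehat\Pi_i,\qquad
\widehat\Sig=\{(z_i,\widehat\Sigma_i)\}_{i\le N}.
\end{equation}
This is local principal component analysis at a scale between those set by noise and by curvature, as in \cite{lmr}.

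\subsection{Fitting a model}

Each model predicts a limit $\Sig$ for the set \eqref{eq:sighat}, which we call its ``signature''. From a given family of models, we select one whose signature is nearest to $\widehat\Sig$ in Hausdorff distance.

\section{Performance of the algorithm}

Under the assumptions of SI sec.~\ref{sec:setting}, $\widehat\Sig$ converges to $\Sig$ when $\eps\to0$ and $N\eps^{4/3}/\log N\to\infty$. Suppose also that the true model is generic and belongs to a compact family of models of the correct size. Then the fitted multipliers and PRC converge, up to the choice of zero phase and the mixing of channels (Theorem~\ref{th:est}).

These guarantees have limits. They concern the linearization along the cycle, so they give the tangent planes of the isochrons and not their curvature. They do not cover white or Ornstein--Uhlenbeck forcing, whose paths are rough. We prove no convergence rate and report no numerical tests. The fit is not convex, and we expect it to be poorly conditioned when $\ell$ is very small.

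\section{Conclusion}

For generic oscillators under weak, smooth, stationary forcing, the hope expressed in \cite{wksr} is justified in steady state: short passive recordings do contain the phase response. Example \eqref{eq:example} shows that some genericity is needed, and that least squares on states and velocities can miss this response. The information lies in the way the covariance of the fluctuations changes around the cycle. Extracting it requires
\begin{enumerate}
\item no stimulus and no record of the input;
\item no Markov, Gaussian or parametric model of the forcing;
\item no more than one sensor;
\item no minimum duration of the fragments.
\end{enumerate}
The main questions left open are how much data is needed as a function of $\ell$, and what can be said for rough forcing.

\clearpage
\appendix
\section*{Supplemental Information (SI)}
\section{Mathematical notes}

\subsection{Review of differential algebra}\label{sec:review}

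Let $\K$ be a field of characteristic zero with a derivation $u\mapsto u'$. Its ``constants'' are the elements with derivative zero. The main example is the field $\R((t))$ of formal Laurent series.

A tuple $u$ in $\K$ is ``$r$-free'' if no nonzero polynomial of degree at most $r$ with constant coefficients vanishes at $(u,u',\dots,u^{(r)})$. It is ``free'' if it is $r$-free for every $r$. We use the following standard facts \cite{kolchin}.
\begin{enumerate}
\item Elements are linearly dependent over the constants exactly when their Wronskian vanishes. The monic linear differential operator of least order annihilating them has their constant span as its kernel.
\item The elements which are not free form a differential subfield $\A$. A free tuple satisfies no nonzero polynomial differential equation with coefficients in $\A$.
\item If each entry of a free $k$-tuple satisfies a nonzero polynomial differential equation over the differential field generated by the constants and a second $k$-tuple, then the second tuple is free.
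\end{enumerate}

We write operators in $\K[\partial]$ with coefficients on the left. Products denote composition, and $L(u)$ denotes the result of applying $L$ to $u$. The ring $\K[\partial]$ lies in the skew field $\K((\partial^{-1}))$ of formal pseudodifferential operators, in which
\[
\partial^{-1}u=\sum_{j\ge0}(-1)^ju^{(j)}\partial^{-j-1}.
\]
Inside it, $\A[\partial]$ has a skew field of fractions $\A(\partial)$. Any finitely many elements of $\A(\partial)$ have a common left denominator and a common right denominator \cite{gw}.

Let $W^*$ denote the formal adjoint of $W\in\K[\partial]$. We have $La\in L(a)+\K[\partial]\partial$ and $uW\in W^*(u)+\partial\K[\partial]$. Hence
\begin{equation}\label{eq:negpart}
L\,a\,\partial^{-1}u\,W\in L(a)\,\partial^{-1}\,W^*(u)+\K[\partial].
\end{equation}
We also need a ``cancellation rule''. If $\sum_ia_i\partial^{-1}u_i=0$ and the $u_i$ are independent over the constants, then all $a_i$ vanish, by the Wronskian criterion. If instead the $a_i$ are independent, then all $u_i$ vanish, as one sees by expanding the $u_i$ in a basis of their constant span.

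\subsection{The signature of an oscillator}\label{sec:setting}

This section fixes the setting and relates it to earlier work.

\subsubsection{Assumptions about the model and the noise}

A ``model'' consists of $C^\infty$ maps $f:\R^n\to\R^n$, $G:\R^n\to\R^{n\times m}$ and $h:\R^n\to\R$, with $m\ge1$, together with an exponentially stable limit cycle $\gamma$ of $f$ and a process $\chi=(\eta,\nu)$ such that:
\begin{itemize}
\item[(N1)] $\chi$ is stationary, centered and weakly mixing, and its law does not depend on $\eps$.
\item[(N2)] The paths are smooth, and each $\chi^{(j)}$, $j\ge0$, is bounded by a deterministic constant.
\item[(N3)] The random variables $\eta_i^{(j)}(0)$, $1\le i\le m$, $j\ge0$, are linearly independent.
\end{itemize}
Condition (N3) excludes redundant channels. It holds if $\eta$ has a spectral density which is positive definite on a set of positive measure.

Put $C(u)=\E[\eta(u)\eta(0)^\T]$. Absorbing a constant matrix into $G$, we normalize $C(0)=I$. The skew matrix $J=C'(0)$ measures the mean rotation of the forcing. It vanishes if $m=1$ or the channels are uncorrelated processes.

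A ``steady state'' is a jointly stationary solution $(x,\chi)$ of \eqref{eq:model} with $x$ in a fixed compact neighborhood of the cycle inside its basin. Steady states exist for small $\eps$ by the Krylov--Bogolyubov argument. We allow any choice of one for each $\eps$.

Let $T$ be the minimal period, and let $\omega=2\pi/T$. The asymptotic phase $\phi$ is smooth and satisfies $d\phi\cdot f=\omega$ \cite{guck,wksr}. We take $\phi(\gamma(0))=0$. Define
\[
A=Df\circ\gamma,\quad B=G\circ\gamma,\quad c=dh\circ\gamma,\quad z_0=h\circ\gamma.
\]
Let $\dot\Psi=A\Psi$ with $\Psi(0)=I$. The eigenvalues of $\Psi(T)$ are the Floquet multipliers. The row $d\phi(\gamma(t))$ is the unique $T$-periodic solution of $\dot\lambda=-\lambda A$ with $\lambda\dot\gamma=\omega$. The ``response functions'' are the entries of
\[
p=c\Psi,\qquad \xi=\Psi^{-1}B .
\]

A model is ``resolved'' if $(z_0,\dot z_0,\ddot z_0)$ embeds $\R/T\mathbb Z$ in $\R^3$. For every $\ell>0$, the noiseless fragments
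\[
\Lambda(\vt)=z_0(\vt+\cdot)|_{[0,\ell]}
\]
then embed $\R/T\mathbb Z$ in $L^2[0,\ell]$.

\subsubsection{Definition of the signature}

Along the cycle, $E=I-\dot\gamma\,d\phi/\omega$ projects onto the tangent planes of the isochrons. It commutes with the linearized flow, and $\Psi(t)\Psi(s)^{-1}E(s)$ decays exponentially as $t-s\to\infty$. Define $v_\vt$ by
\begin{align*}
\dot v_\vt(t)&=A(\vt+t)v_\vt(t)+B(\vt+t)\eta(t),\\
v_\vt(0)&=\int_{-\infty}^0\Psi(\vt)\,(\Psi^{-1}EB)(\vt+s)\,\eta(s)\,ds .
\end{align*}
The first order fluctuation of a fragment starting at $\gamma(\vt)$ is
\[
Y_\vt(t)=c(\vt+t)v_\vt(t)+\nu(t),\qquad 0\le t\le\ell .
\]
For a resolved model, let $\Pi_\vt$ project onto the orthogonal complement of $\Lambda'(\vt)$. Put
\[
\Sigma(\vt)=\E[\Pi_\vt Y_\vt\otimes\Pi_\vt Y_\vt].
\]
The ``signature'' is the compact set
\[
\Sig=\{(\Lambda(\vt),\Sigma(\vt)):\vt\in\R\},
\]
with the Hilbert--Schmidt norm on the second factor.

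The signature is observable. By Theorem~\ref{th:est}, two resolved models have the same signature if their fragments have the same law along a sequence $\eps\to0$.

\subsubsection{Earlier work}

Wilshin \emph{et al.} \cite{wksr} and Namura \emph{et al.} \cite{namura} obtain phase by regression on states and velocities. Theorem~3 of \cite{wksr} requires the full state and a fixed sampling measure whose support contains a neighborhood of the cycle. Cestnik and Rosenblum \cite{cr} infer the PRC passively but record the input. Cestnik, Mau and Rosenblum \cite{cmr} use one signal and a known stimulus.

Other methods work without the input. Koyama and Kobayashi \cite{kk} fit a latent planar normal form with white Gaussian noise. Bonciolini \emph{et al.} \cite{bbn} treat colored forcing of a parametric van der Pol model. Floquet models have been fitted to unperturbed recordings in locomotion \cite{rk} and in engineering \cite{jmm}. We know of no earlier theorem identifying the PRC of a general oscillator when the forcing is unobserved and has unknown spectrum.

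Several ideas used below come from elsewhere. Time variation has long been used to separate a source from a channel \cite{txk,hr}. The closest such work is that of Clerc and Mallat \cite{cm}, who estimate modulations and warpings of an unknown stationary process. Eliminating hidden states by differential algebra is standard for deterministic systems with known inputs \cite{lg}. Our notions of genericity follow Takens \cite{takens} and Sauer \emph{et al.} \cite{syc}. The use of ultraproducts to obtain uniform bounds follows \cite{ds}.

\subsection{Relationship of the signature to the Temporal 1-Form}

We begin with the identity \eqref{eq:three}.

\begin{lemma}\label{lem:descent}
For each $q$ there is an integer $\rho(q)$ with the following property. Let $\K=\R((t))$, $\mathsf C\in\R[[t]]^{q\times q}$ and $\zeta\in\K^{q\times q}$. Then
\[
\Nn=\{u\in\K^{1\times q}:u(t)\,\mathsf C(t-s)\,\zeta(s)=0\}
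\]
has a basis over $\K$ in which no entry is $\rho(q)$-free.
\end{lemma}

\begin{proof}
Multiplying by a power of $s$, we may assume that $\zeta$ has no pole. Put $F=\mathsf C(t-s)\zeta(s)$, and let $\mathbb F$ be the fraction field of $\R[[t,s]]$. Let $\mathcal V$ be the $\mathbb F$-span of the columns of all $\partial_s^jF$, and let $k=\dim\mathcal V$. The orders $j<q$ suffice to span $\mathcal V$, since the increasing chain of spans is constant from its first repetition on.

By Taylor expansion in $s$, $\Nn$ is the annihilator of all the matrices $\partial_s^jF(t,0)$. These have joint rank at most $k$, so $\dim_\K\Nn\ge q-k$. On the other hand, $\Nn$ annihilates $\mathcal V$. The reduced echelon basis of $\Nn$ is therefore also the reduced echelon basis of the annihilator of $\mathcal V$ over $\mathbb F$.

Let $\kappa(t)$ be an entry of this basis other than $0$ or $1$. By Cramer's rule it is, up to sign, a ratio of minors of $[F,\dots,\partial_s^{q-1}F]$. Let $\pi(s)$ list the $D=q^3$ entries of $\zeta(s),\dots,\zeta^{(q-1)}(s)$. Then
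\[
\kappa(t)=\frac{Q_1(t-s;\pi(s))}{Q_0(t-s;\pi(s))},
\]
where $Q_0,Q_1$ are polynomials of degree at most $q$ in $\pi$, with coefficients in $\R[[t-s]]$.

Differentiation in $t$ does not act on $\pi(s)$. So the $D+1$ series $\kappa,\dots,\kappa^{(D)}$ are rational functions of the same $D$ quantities. They have common denominator $Q_0^{D+1}$, and it and their numerators have degree at most $e=(D+1)q$. Choose $d$, depending only on $q$, such that
\[
\binom{d+D+1}{D+1}>\binom{de+D}{D}.
\]
Multiply each monomial of degree at most $d$ in these rational functions by $Q_0^{(D+1)d}$. This gives polynomials of degree at most $de$ in $D$ variables, and there are too many to be independent over $\R((t-s))$. Hence
\[
P\big(t-s;\kappa(t),\dots,\kappa^{(D)}(t)\big)=0
\]
for a nonzero polynomial $P$ of degree at most $d$.

Scale $P$ so that its coefficients lie in $\R[[t-s]]$ and do not all vanish at $t=s$. Setting $s=t$ now gives a nonzero relation with real coefficients. Take $\rho(q)=\max(D,d)$.
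\end{proof}

The next lemma is purely algebraic. Consider matrices $p,\xi,\tilde p,\tilde\xi$ over a differential field $\K$ of characteristic zero, of sizes $1\times n$, $n\times m$, $1\times\tilde n$ and $\tilde n\times\tilde m$. Suppose $1\le n,m,\tilde n,\tilde m\le M$. Put
\[
\Tr=(p\,\partial^{-1}\xi,\ 1),\qquad
\tilde\Tr=(\tilde p\,\partial^{-1}\tilde\xi,\ 1).
\]
Let $\hat L$ be the monic operator of least order annihilating the entries of $p$ and $\tilde p$. By \eqref{eq:negpart},
\begin{equation}\label{eq:X0}
X_0=(\hat L\Tr;\ \hat L\tilde\Tr)
\end{equation}
is a row of differential operators of order at most $2M$. Let $\mathcal X$ be the $\K$-vector space of all rows of this size and order, split into two blocks in the same way.

\begin{lemma}\label{lem:algebra}
For all $M$ and $\rho$ there is an $r$ with the following property. Suppose that $(p,\xi)$ is $r$-free. Suppose that a subspace $\Nn\subset\mathcal X$ contains $X_0$ and satisfies:
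\begin{itemize}
\item[(a)] $\Nn$ has a basis in which no coefficient is $\rho$-free;
\item[(b)] for every row in the left $\K[\partial]$-module generated by $\Nn$, the first block is zero if and only if the second is.
\end{itemize}
Then the entries of $p$ lie in the constant span of those of $\tilde p$. If moreover $\tilde n=n$, there are an invertible constant matrix $S$ and a matrix $R\in\K^{m\times\tilde m}$ such that
\[
\tilde p=pS,\qquad S\tilde\xi=\xi R,
\]
and the rows of $(I,0;R,0)$ lie in $\Nn$.
\end{lemma}

\begin{proof}
In the first three steps we assume that $(p,\xi)$ is free.

\emph{Step 1: the span of $p$.} Stack the basis from (a) into a matrix $(U;\tilde U)$ over $\A[\partial]$. Then $X_0=\kappa\,(U;\tilde U)$ for a row $\kappa$ over $\K$.

Suppose that a row $\lambda$ over $\A(\partial)$ satisfies $\lambda\tilde U=0$. Clearing denominators on the left and using (b) gives $\lambda U=0$. By linear algebra over a skew field, the first column $U_1$ of $U$ is therefore a right linear combination of the columns of $\tilde U$. Clearing denominators on the right gives
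\[
U_1W=\tilde UV,
\]
with $0\ne W\in\A[\partial]$ and $V$ a column over $\A[\partial]$.

Let $\tilde L$ be the monic operator of least order annihilating $\tilde p$. Multiply on the left by $\tilde L\hat L^{-1}\kappa$ to get
\[
\sum_i\tilde L\,p_i\,\partial^{-1}\xi_{i1}\,W=\tilde L\tilde\Tr V .
\]
The right side is a differential operator. By \eqref{eq:negpart},
\[
\sum_i\tilde L(p_i)\,\partial^{-1}\,W^*(\xi_{i1})=0 .
\]
The $W^*(\xi_{i1})$ are independent over the constants, since a relation would be a nonzero differential equation for $\xi$ over $\A$. The cancellation rule gives $\tilde L(p_i)=0$ for all $i$. This is the first claim.

\emph{Step 2: the input--output equation.} Now let $\tilde n=n$. Since the $p_i$ are independent, $\tilde p=pS$ with $S$ constant and invertible. Write
\[
\hat L=L=\partial^n+\sum_{j<n}a_j\partial^j,\qquad
K=Lp\,\partial^{-1}\xi=\sum_{j<n}b_j\partial^j .
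\]
Then $X_0=(K,L;\tilde K,L)$, where $\tilde K=Lp\,\partial^{-1}S\tilde\xi$ also has order less than $n$.

We claim that the $n+nm$ elements $a_j,b_{ji}$ are free. Put $\mu_j=p^{(j)}\xi$. By induction,
\[
\partial^kp\,\partial^{-1}\xi=p^{(k)}\partial^{-1}\xi+\sum_{j<k}\partial^{k-1-j}\mu_j .
\]
So $b_{n-1-j}-\mu_j$ is a differential polynomial in the $a_k$ and $\mu_0,\dots,\mu_{j-1}$. Thus $\mu_0,\dots,\mu_{n-1}$ have entries in the differential field generated by $(a,b)$. Each $p_i$ satisfies the equation $L(p_i)=0$ over this field. Inverting the Wronskian matrix of $p$ expresses $\xi$ through $p$ and the $\mu_j$. Hence all entries of $(p,\xi)$ are differentially algebraic over this field, and fact 3 of sec.~\ref{sec:review} proves the claim.

\emph{Step 3: isolating the channels.} By Step 2, the elements $1,a_j,b_{ji}$ are linearly independent over $\A$. Choose $\A$-linear functionals $\K\to\A$ dual to them. Applied coefficientwise, each functional maps $\Nn$ into itself, because $\Nn$ has a basis over $\A$. We apply them to $X_0$.

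Let $e_i$ be the $i$th coordinate row. The functionals dual to $b_{0i}$ and $b_{n-1,i}$ give rows of $\Nn$ of the form
\[
(e_i,0;R_i,0),\qquad(\partial^{n-1}e_i,0;\bar R_i,0),
\]
with $R_i,\bar R_i$ of order less than $n$. By (b), $\bar R_i=\partial^{n-1}R_i$. So $R_i$ is a row over $\K$. Let $R$ have rows $R_i$.

The functionals dual to $a_0$ and $1$ give rows
\[
(0,1;K_0,1),\qquad(0,\partial^n;K_1,\partial^n),
\]
with $K_1$ of order less than $n$. By (b), $K_1=\partial^nK_0$, which forces $K_0=0$. The module generated by $\Nn$ therefore contains
\[
X_0-K(I,0;R,0)-L(0,1;0,1)=(0,0;\tilde K-KR,0).
\]
By (b), $\tilde K=KR$. Thus $p\,\partial^{-1}(S\tilde\xi-\xi R)=0$, and the cancellation rule gives $S\tilde\xi=\xi R$.

\emph{Step 4: a finite $r$ suffices.} Otherwise there is a counterexample in a field $\K_r$ for every $r$. Pass to a subsequence on which the matrix sizes, the order of $\hat L$ and $\dim\Nn$ are constant. Form the ultraproduct over a nonprincipal ultrafilter. By \L o\'s's theorem \cite{ck}, a first order formula holds there exactly when it holds in almost all factors.

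Take as parameters the entries of the four matrices, the coefficients of $\hat L$, and those of the basis in (a). The following are first order formulas in these parameters, in the language of differential fields:
\begin{itemize}
\item $k$-freeness, for each fixed $k$, and hence (a);
\item the definition of $\hat L$, and the statement $X_0\in\Nn$;
\item condition (b) for multipliers of each fixed order;
\item the conclusion of the lemma.
\end{itemize}
The ultraproduct is thus a counterexample with $(p,\xi)$ free. This contradicts Steps 1--3.
\end{proof}

From now on we fix an arbitrary bound $M$ on the numbers of states and channels. Let $\rho$ be the largest $\rho(q)$ with $q\le(2M+1)(2M+2)$. Let $r\ge M$ be as in Lemma~\ref{lem:algebra}. It depends only on $M$.

We call $(f,G,h)$ ``nondegenerate'' if it is resolved and, at every time, the tuple of Taylor series of the entries of $(p,\xi)$ is $r$-free. This condition involves neither the noise nor $\ell$. The next lemma uses the topology of $C^\infty$ convergence on compact sets.

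\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item For every oscillator $f$, the nondegenerate pairs $(G,h)$ form an open dense set. There is a degree $d(M)$ such that any pair becomes nondegenerate on adding Lebesgue almost any polynomial pair of degree at most $d(M)$.
\item For every constant $G$ of rank $m$, the nondegenerate pairs $(f,h)$ are open and dense among pairs with a chosen exponentially stable cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Wr$ be the Wronskian of all monomials of degree at most $r$ in the entries of $(p,\xi)$ and their first $r$ derivatives. As a polynomial in a finite jet of $(p,\xi)$ it is nonzero, by the Wronskian criterion for differential indeterminates. The Taylor series at $\vt$ are $r$-free exactly when $\Wr(p,\xi)$ is not flat at $\vt$, meaning that its Taylor series there is nonzero.

A substitution $(p,\xi)\mapsto(pQ,Q^{-1}\xi)$, with $Q$ constant, multiplies $\Wr$ by a nonzero constant. Advancing time by $T$ is such a substitution, so only $\vt\in[0,T]$ matter. Being nowhere flat on a compact interval is an open condition, and so is being an embedding. This proves openness in both parts.

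For part 1, suppose that $\Wr(p,\xi)$ is flat at $\vt$. Then $P(p,\xi)$ is flat there for some irreducible factor $P$ of $\Wr$. So the jet of $(p,\xi)$ lies in $\{P=P'=0\}$, where $P'$ is the total derivative.

This set has codimension at least two. Indeed, let $u$ be a variable of highest order in $P$. Then $\partial P'/\partial u'=\partial P/\partial u$ is not divisible by $P$, and so neither is $P'$.

For fixed $\vt$ and large $d(M)$, the affine map from polynomial perturbations to this jet is onto. To see this, use coordinates in which the cycle is locally an axis. Any matrix function along the axis is the restriction of some $G$, and any covector field along it is the restriction of some $dh$. Taylor polynomials realize the same finite jets.

The bad pairs (perturbation, $\vt$) thus lie in finitely many submanifolds of codimension at least two. Their projection to the perturbations has measure zero.

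The same count shows that almost every perturbation is resolved. The equations $\dot z_0=\ddot z_0=0$ are two conditions at one time. Equality of the $2$-jets of $z_0$ at distinct points is three conditions at two times, and these are independent by Hermite interpolation.

For part 2, the value of $\Wr$ at time $0$ is a polynomial in the jet of $(f,h)$ at $\gamma(0)$. We check that this polynomial is nonzero. Take germs $(p,\xi)$ with $\Wr\ne0$ at $0$ and $\xi(0)$ of rank $m$. After a constant substitution, $\xi(0)=G$. Choose a germ $\Psi$ with $\Psi(0)=I$ and $\Psi\xi=G$. Define germs by $\dot\gamma=\Psi v$ for some $v\ne0$, $A=\dot\Psi\Psi^{-1}$ and $c=p\Psi^{-1}$. Since $A\dot\gamma=\ddot\gamma$, they come from germs of some $f$ and $h$.

So an arbitrarily small change of the jet of any given $(f,h)$ at $\gamma(0)$ makes $\Wr$ nonzero there. A second small change of $f$, away from $\gamma(0)$, closes the orbit through that point again. Now approximate $(f,h)$ by polynomials. Then $\Wr(p,\xi)$ is analytic and not identically zero, so it is nowhere flat. A final small change of $h$ makes the model resolved.
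\end{proof}

\begin{lemma}\label{lem:glue}
Let $u,\tilde u$ be smooth matrix functions on $\R$. Suppose that at each $\vt$ the columns of $u$ have linearly independent Taylor series over $\R$, and $\tilde u-uS(\vt)$ is flat at $\vt$ for some real matrix $S(\vt)$. Then $S$ is constant and $\tilde u=uS$.
\end{lemma}

\begin{proof}
We have $\tilde u^{(k)}(\vt)=u^{(k)}(\vt)S(\vt)$ for all $k$ and $\vt$. Locally, finitely many of these equations determine $S$, so $S$ is smooth. Differentiating the $k$th equation and subtracting the next gives $u^{(k)}S'=0$ for all $k$. Hence $S'=0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:ident}
Fix any $\ell>0$. Consider two resolved models satisfying (N1)--(N3), each with at most $M$ states and $M$ channels. Mark the second by tildes. Suppose that the first is nondegenerate and that $\tilde\Sig=\Sig$. Then $\tilde T=T$, and after a shift of the time origin of $\tilde\gamma$ the following hold.
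\begin{enumerate}
\item $\tilde z_0=z_0$ and $\tilde n\ge n$.
\item If $\tilde n=n$, then $\tilde m\ge m$, and there is a smooth invertible $T$-periodic matrix $H(t)$ such that, along the cycles,
\begin{gather*}
\dot H=AH-H\tilde A,\qquad\tilde c=cH,\\
H\dot{\tilde\gamma}=\dot\gamma,\qquad d\tilde\phi=d\phi\,H.
\end{gather*}
In particular the Floquet multipliers agree.
\item If also $\tilde m=m$, there is a constant orthogonal matrix $Q$ such that, with $R(t)=e^{Jt}Qe^{-\tilde Jt}$,
\[
H\tilde B=BR,\qquad\tilde Z=ZR .
\]
Thus $\tilde Z=ZQ$ when $J=\tilde J=0$, and $\tilde Z=\pm Z$ when $m=1$.
\end{enumerate}
\end{theorem}

Some comments precede the proof.

\begin{Rem}
By Lemma~\ref{lem:generic}, the theorem applies to every oscillator with generic $(G,h)$, and to additive forcing with generic $(f,h)$. One generic set serves for all noise laws and all $\ell$. The rival model need not be generic. Our proof gives no numerical value of $r$, so it does not certify a particular model.
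\end{Rem}

\begin{Rem}
The restriction to minimal size is necessary, since unobserved stable states and unused channels can always be added. So is the matrix $Q$, since $(GQ,Q^\T\eta)$ and $(G,\eta)$ give the same recordings.

Nondegeneracy cannot be dropped either. After normalization, the two models of sec.~\ref{sec:steady} have $|Z|^2=1+\beta^2$ and $|\tilde Z|^2=1+\beta^2\E(y/\eps)^2$. These differ, because the low-pass filtered process $y/\eps$ has variance less than one.
\end{Rem}

\begin{Rem}[Full state observed]
Suppose that two models on $\R^n$, with at most $M$ channels, give $x|_{[0,\ell]}$ the same law along a sequence $\eps\to0$. Suppose that $(f,G,h)$ is nondegenerate for some $h$. Then $d\tilde\phi=d\phi$ along the cycle, in the measured coordinates.

Indeed, letting $\eps\to0$ shows that we may take $\tilde\gamma=\gamma$. Apply the theorem with $\nu=0$ and a common sensor $h_1$ near $h$. This gives $c_1(\tilde\Psi-\Psi S_1)=0$ with $S_1$ constant. If $h_1=h$ near some arc, then $S_1$ equals the matrix $S$ obtained from $h$, since the $p_i$ are independent on that arc. Such perturbations vary $c_1(t)$ over an open set at any chosen $t$. Hence $\tilde\Psi=\Psi S$, and so $\tilde A=A$.
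\end{Rem}

\begin{proof}[Proof of Theorem~\ref{th:ident}]
\emph{Aligning the cycles.} The embeddings $\Lambda$ and $\tilde\Lambda$ have the same image, so $\Lambda=\tilde\Lambda\circ\sigma$ for a diffeomorphism $\sigma$ of circles. That is, $z_0(\vt+t)=\tilde z_0(\sigma(\vt)+t)$ for $0\le t\le\ell$. Differentiating in $t$ and in $\vt$ gives $\sigma'=1$. Hence $\tilde T=T$, and after a time shift $\tilde z_0=z_0$ and $\tilde\Sigma=\Sigma$.

\emph{Passing to Taylor series.} Fix $\vt$. Since $\dot z_0=p\,\dot\gamma(0)$, the fluctuation $y=\Pi_\vt Y_\vt$ has the form
\[
y(t)=p(\vt+t)w(t)+\nu(t),\qquad\dot w(t)=\xi(\vt+t)\eta(t).
\]
The same holds for $\tilde y$, and the two processes have the same smooth covariance kernel on $[0,\ell]^2$.

Add to both $\nu$ and $\tilde\nu$ an independent scalar process with one fixed law satisfying (N1)--(N3). The kernels remain equal. We may therefore assume that all derivatives at $0$ of all components of $\chi$ are linearly independent, and likewise for $\tilde\chi$.

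Replace every function by its Taylor series at $t=0$, and put $\K=\R((t))$. Operators over $\K$ act on Laurent series whose coefficients are square integrable random variables. In particular $\hat Ly=(\hat L\Tr)\chi$ and $\hat L\tilde y=(\hat L\tilde\Tr)\tilde\chi$.

\emph{A pairing.} For rows $X=(U;\tilde U)$ and $X_1=(V;\tilde V)$ of differential operators, define
\begin{align*}
\langle X,X_1\rangle={}&\E\big[(U\chi)(t)\,(V\chi)(s)\big]\\
&-\E\big[(\tilde U\tilde\chi)(t)\,(\tilde V\tilde\chi)(s)\big].
\end{align*}
The relation $\langle X,X_1\rangle=0$ is symmetric. It is preserved when either row is multiplied on the left by an operator. Applying $\hat L$ in both variables to the common kernel gives $\langle X_0,X_0\rangle=0$, with $X_0$ as in \eqref{eq:X0}.

Taking orthogonal complements in $\mathcal X$, put $\Nn=(X_0^\perp)^\perp$. Then $X_0\in\Nn$. Since $X_0\in X_0^\perp$, we also have $\Nn\subset X_0^\perp$. So the pairing vanishes on $\Nn$, and hence on the module it generates.

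We verify the hypotheses of Lemma~\ref{lem:algebra}. Identify rows in $\mathcal X$ with their vectors of coefficients. By stationarity, the pairing becomes $u(t)\mathsf C(t-s)u_1(s)^\T$, where the entries of $\mathsf C$ are signed derivatives of the noise covariances. Lemma~\ref{lem:descent}, with the columns of $\zeta$ spanning $X_0^\perp$, gives (a).

For (b), suppose that $(U;0)$ is in the module. Then $\E[(U\chi)(t)(U\chi)(s)]=0$. The coefficients of $t^ks^k$ show that $U\chi=0$. If $U\ne0$, multiply it by a power of $t$ so that its coefficients have no pole and do not all vanish at $0$. Evaluation at $t=0$ then gives a linear relation among the derivatives of $\chi$, which is impossible. The same argument applies to $(0;\tilde U)$.

Lemma~\ref{lem:algebra} therefore applies at every $\vt$. The $n$ entries of $p$ are independent, so $\tilde n\ge n$.

\emph{The case $\tilde n=n$.} At each $\vt$ we obtain $S$ and $R$. By Lemma~\ref{lem:glue}, $S$ does not depend on $\vt$, and $\tilde p=pS$ on all of $\R$. Advancing time by $T$ and using the independence of the $p_i$ gives $\Psi(T)S=S\tilde\Psi(T)$. Likewise $\dot z_0=p\,\dot\gamma(0)=\tilde p\,\dot{\tilde\gamma}(0)$ gives $S\dot{\tilde\gamma}(0)=\dot\gamma(0)$.

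Hence $H=\Psi S\tilde\Psi^{-1}$ is periodic and satisfies the first three identities of part 2. The row $d\phi\,H$ is a periodic solution of $\dot\lambda=-\lambda\tilde A$ with $\lambda\dot{\tilde\gamma}=\omega$. It therefore equals $d\tilde\phi$.

The rows of $(I,0;R,0)$ lie in $\Nn$, so
\begin{equation}\label{eq:RCR}
C(t-s)=R(t)\,\tilde C(t-s)\,R(s)^\T .
\end{equation}
Setting $s=t$ gives $RR^\T=I$. Thus $R$ has no pole and $\tilde m\ge m$.

\emph{The case $\tilde m=m$.} Differentiate \eqref{eq:RCR} in $t$ and set $s=t$. This gives $R'=JR-R\tilde J$. In the original time variable, $R$ is therefore the Taylor series at $\vt$ of $e^{Jt}Q(\vt)e^{-\tilde Jt}$ for an orthogonal matrix $Q(\vt)$. So
\[
S\tilde\xi(t)e^{\tilde Jt}-\xi(t)e^{Jt}Q(\vt)
\]
is flat at $\vt$.

The columns of $\xi e^{Jt}$ have independent Taylor series. To see this, let $g_0$ be the first row of $\xi$ and put $g_{k+1}=g_k'+g_kJ$, so that $(g_0e^{Jt})^{(k)}=g_ke^{Jt}$. A dependence would make $\det(g_0,\dots,g_{m-1})$ flat. This determinant is a nonzero differential polynomial in $g_0$ of order and degree at most $m\le r$, contradicting nondegeneracy.

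Lemma~\ref{lem:glue} now shows that $Q$ is constant and $S\tilde\xi=\xi R$ on $\R$. Multiplying by $\Psi$ gives $H\tilde B=BR$. Multiplying this by $d\phi$ gives $\tilde Z=ZR$.
\end{proof}

\subsection{The signature estimated from fragments}

It remains to connect the signature to the nonlinear system \eqref{eq:model}. In a steady state put $\theta(t)=\phi(x(t))/\omega\in\R/T\mathbb Z$ and $\theta=\theta(0)$. Differences of phases are represented in $[-T/2,T/2)$. Implied constants are deterministic, and may depend on the model and on $\ell$.

\begin{lemma}\label{lem:expand}
In every steady state, $\theta(t)=\theta+t+O(\eps|t|)$ and
\[
z|_{[0,\ell]}=\Lambda(\theta)+\eps Y_\theta+O(\eps^2).
\]
\end{lemma}

\begin{proof}
The first claim follows from $\dot\theta=1+\eps\,d\phi\,G\eta/\omega$.

Let $\Delta(t)$ be the distance from $x(t)$ to the cycle. On the compact set containing $x$, the unforced flow halves the distance to the cycle in some fixed time $t_1$. By Gronwall's inequality, $\Delta(t+t_1)\le\Delta(t)/2+O(\eps)$. Since $\Delta$ is bounded on $\R$, it is $O(\eps)$. Hence $x(t)=\gamma(\theta(t))+O(\eps)$.

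So $v(t)=(x(t)-\gamma(\theta+t))/\eps$ is $O(1+|t|)$. Taylor's formula gives
\[
\dot v=A(\theta+t)v+B(\theta+t)\eta+O\big(\eps(1+|t|)^2\big).
\]
Apply $E(\theta+t)$ and integrate from $-\infty$ by variation of constants. The kernel decays exponentially, so $E(\theta)v(0)=v_\theta(0)+O(\eps)$. Also $d\phi\,v(0)=O(\eps)$, because $x(0)$ and $\gamma(\theta)$ have the same phase. Thus $v=v_\theta+O(\eps)$ at time $0$, and hence on $[0,\ell]$. Expanding $h$ finishes the proof.
\end{proof}

The phase $\theta$ depends on the noise. The next lemma shows that this dependence disappears as $\eps\to0$, even on the small scale $\delta=\eps^{2/3}$.

\begin{lemma}\label{lem:average}
Let $F_\vt$ be $1$, $Y_\vt$ or $Y_\vt\otimes Y_\vt$. As $\eps\to0$,
\[
\frac1\delta\,\E\Big[\psi\Big(\frac{\theta-\vt}{\delta}\Big)F_\vt\Big]
-\frac{\E F_\vt}{T}\int_\R\psi\ \longrightarrow\ 0 .
\]
The convergence is uniform in $\vt$, and in functions $\psi$ with a common compact support and a common Lipschitz bound.
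\end{lemma}

\begin{proof}
Write $F^\sigma_\vt$ for $F_\vt$ evaluated on $\chi(\sigma+\cdot)$. By (N2), it is bounded and Lipschitz in $(\vt,\sigma)$, with deterministic constants. Fix an integer $k$. By stationarity, the first term equals
\[
\E\,\frac1{kT\delta}\int_0^{kT}\psi\Big(\frac{\theta(\sigma)-\vt}{\delta}\Big)F^\sigma_\vt\,d\sigma .
\]
When $k\eps\le\delta$, replacing $\theta(\sigma)$ by $\theta+\sigma$ changes the integrand by $O(k\eps/\delta)$ on a set of length $O(k\delta)$.

The new integrand is supported within $O(\delta)$ of the times $\sigma_0+jT$, where $\sigma_0\in[0,T)$ represents $\vt-\theta$. Freeze $F^\sigma_\vt$ at these times. The expression becomes
\[
\frac{\int\psi}{T}\,\E\,\frac1k\sum_{j=0}^{k-1}F_\vt^{\sigma_0+jT}
+O\Big(\frac{k\eps}\delta+\delta+\frac1k\Big).
\]

Weak mixing makes the time-$T$ shift of $\chi$ ergodic. Apply the mean ergodic theorem on a finite net of pairs $(\vt,\sigma)$, and use the Lipschitz bound. This gives
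\[
\lim_{k\to\infty}\E\sup_{\vt,\sigma\in[0,T]}
\Big\|\frac1k\sum_{j=0}^{k-1}F_\vt^{\sigma+jT}-\E F_\vt\Big\|=0 .
\]
The expectation here does not involve $\eps$. Let $\eps\to0$ and then $k\to\infty$.
\end{proof}

\begin{theorem}\label{th:est}
Fix $\ell>0$ and a resolved model satisfying (N1)--(N3). Compute $\widehat\Sig$ by \eqref{eq:sighat} from $N$ independent steady-state fragments. Let $\eps\to0$ and $N\eps^{4/3}/\log N\to\infty$.
\begin{enumerate}
\item The Hausdorff distance between $\widehat\Sig$ and $\Sig$ tends to zero in probability.
\item Suppose that the model is nondegenerate and lies in a compact metric family $\mathcal F$ of resolved models with the same $n,m\le M$. Suppose that the signature is continuous on $\mathcal F$. Let $\mathcal F_0$ be the set of members related to the true model as in parts 1--3 of Theorem~\ref{th:ident}. Then the distance from the fitted model of sec.~\ref{sec:algo} to $\mathcal F_0$ tends to zero in probability.
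\end{enumerate}
\end{theorem}

\begin{Rem}
The family may be infinite dimensional. The signature, multipliers and PRC are continuous under $C^\infty$ convergence of $(f,G,h,\gamma)$ together with locally uniform convergence of the covariance of $\chi$. For families compact in this sense, the fitted multipliers converge to the true ones. The fitted PRC converges up to a time shift and the mixing $R$.
\end{Rem}

\begin{proof}[Proof of Theorem~\ref{th:est}]
Let $\theta_j$ be the initial phase of fragment $j$, and let $Y_{\vt,j}$ be $Y_\vt$ evaluated on its noise. Fix $i$ and condition on the $i$th realization. Put
\[
\vt=\theta_i,\quad e=\frac{\Lambda'(\vt)}{\|\Lambda'(\vt)\|},\quad
\tau_j=\|\Lambda'(\vt)\|\frac{\theta_j-\vt}{\delta}.
\]
Since $\Lambda$ is an embedding, $w_{ij}>0$ forces $\tau_j=O(1)$. For bounded $\tau_j$, Lemma~\ref{lem:expand} gives
\[
z_j-\Lambda(\vt)=\delta\tau_je+\eps Y_{\vt,j}+O(\delta^2).
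\]

Let $\mathsf D=\delta\,e\otimes e+\eps\Pi_\vt$. Since $\delta^2\ll\eps\ll\delta$, we have uniformly for bounded $\tau_j$
\begin{align*}
\mathsf D^{-1}(z_j-\Lambda(\vt))&=\tau_je+\Pi_\vt Y_{\vt,j}+o(1),\\
w_{ij}&=\max\{0,1-|\tau_j|\}+o(1).
\end{align*}
Consider the weighted sums of the tensor powers of order $0$, $1$ and $2$ of these rescaled fragments, divided by $N\delta$. By Lemma~\ref{lem:average}, their expectations are within $o(1)$ of $(T\|\Lambda'(\vt)\|)^{-1}$ times
\[
1,\qquad0,\qquad\tfrac16\,e\otimes e+\Sigma(\vt).
\]

For $N$ independent centered variables of norm at most $b$ in a Hilbert space, the norm of the sum exceeds $u$ with probability at most $2\exp(-u^2/(2Nb^2))$ \cite{pinelis}. Apply this to the terms $j\ne i$, and take a union bound over $i$. With probability tending to one, all the normalized sums are within
\[
O\big(\delta^{-1}\sqrt{\log N/N}\big)=o(1)
\]
of their expectations. On this event, uniformly in $i$,
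\[
C_i=\mathsf D\big(\tfrac16\,e\otimes e+\Sigma(\vt)+o(1)\big)\mathsf D .
\]

Put $g=C_ie$ and $\alpha=\langle e,g\rangle=\delta^2(\tfrac16+o(1))$. The last display gives $g/\|g\|=e+o(1)$ and
\[
C_i=\alpha^{-1}g\otimes g+\eps^2\big(\Sigma(\vt)+o(1)\big).
\]
The largest eigenvalue of $C_i$ is at least $\alpha$. Projecting the eigenvector equation orthogonally to $g$ shows that a leading eigenvector makes an angle $O(\eps^2/\delta^2)$ with the line through $g$. After applying $\widehat\Pi_i$ on both sides, the rank one term is thus $O(\eps^4/\delta^2)=o(\eps^2)$. Also $\widehat\Pi_i=\Pi_\vt+o(1)$. Therefore
\[
(z_i,\widehat\Sigma_i)=(\Lambda(\theta_i),\Sigma(\theta_i))+o(1)
\]
uniformly in $i$.

By Lemma~\ref{lem:average}, each fixed arc of phases has probability at least a constant times $\delta$. Since $N\delta\to\infty$, it contains some $\theta_i$ with probability tending to one. Covering the circle by finitely many short arcs proves part 1.

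For part 2, the true model is a candidate in the fit. So the fitted signature is no farther from $\Sig$ than twice the distance between $\widehat\Sig$ and $\Sig$. By Theorem~\ref{th:ident}, every member of $\mathcal F$ with signature $\Sig$ lies in $\mathcal F_0$. By compactness and continuity, the members outside any open neighborhood of $\mathcal F_0$ have signatures bounded away from $\Sig$. Part 1 then places the fitted model in that neighborhood with probability tending to one.
\end{proof}

\end{document}
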